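# SGD Noise and Implicit High-Rank Bias in Two-Layer ReLU Networks on Whitened Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti and Poggio showed that weight decay keeps the noise of stochastic gradient descent (SGD) from dying out. They predicted that smaller batches and larger learning rates lead to weight matrices of lower rank. We show that the opposite can hold, by the largest possible margin.

We study bias-free two-layer ReLU networks trained with the logistic loss and weight decay. The data are $m$ centered, whitened points that span $m-1$ dimensions, with balanced labels. Take a small weight decay, a small learning rate, and a Gaussian initialization of large width (our proof needs a width at least exponential in $m$). With high probability, full-batch gradient descent approaches the global minimizers, all of which have rank one. From the same initialization, SGD with any batch size below $m$ turns every surviving neuron into a copy of one training input. Its weight matrix then has $m-1$ nearly equal singular values at most times. For large $m$, a larger learning rate and an explicit initialization of width $m+2$, a separation between rank $1$ and rank $\Omega(m)$ appears within $O(\log m)$ epochs of SGD.

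## 1 Introduction

Galanti and Poggio [2022] traced two features of training with weight decay to the fact that a single-sample gradient has rank at most one. First, SGD cannot converge to a nonzero network unless the inputs are collinear. Second, every weight matrix $W$ satisfies

$$\min_{\operatorname{rank}(V)\le B}\|W-V\|\ \le\ \frac1{2\lambda}\min_{|\tilde S|=B}\|\nabla_W L^\lambda_{\tilde S}\|, \tag{1}$$

where $\lambda$ is the weight decay and $L^\lambda_{\tilde S}$ is the regularized loss on the batch $\tilde S$. From Eq. 1 they predicted that the rank falls when the batch size falls or the learning rate grows, and that gradient descent (GD) does not regularize the rank.

We ask how far these predictions can be turned into theorems. The answer comes from the first of their two results. Since the noise persists, a neuron keeps getting chances to stop firing on a sample. When the inputs are negatively correlated, such a loss is permanent. SGD therefore dismantles the neurons that serve a whole class, which are the neurons that make a low-rank solution possible.

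### 1.1 Related Work

Later work strengthened the upper bound. Galanti et al. [2022] show that a fully-connected layer trained with learning rate $\eta$ is eventually within relative distance $\epsilon$ of rank $B\log(2/\epsilon)/(2\eta\lambda)$, provided that the ratio of consecutive weight norms tends to one. Chen et al. [2024] obtain approximate rank at most two for two-layer networks, assuming that all batch gradients are small.

Results on the long-run dynamics also point towards low rank. Wang and Jacot [2023] prove that SGD on regularized deep linear networks makes one-way jumps from high rank to low rank, and they ask whether this extends to nonlinear networks. Chen et al. [2023] show that gradient noise attracts training to simpler subnetworks. Liang et al. [2026] prove a collapse of the effective width in a mean-field limit with added Gaussian noise. In the other direction, Timor et al. [2022] show that gradient flow need not minimize the rank of a ReLU network. We know of no earlier theorem in which GD reaches rank one and mini-batch noise alone leads to the full rank of the data.

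The closest phenomenon is due to Ghosh et al. [2023]. For a single-neuron autoencoder on orthonormal data, they show that SGD selects one data point while GD does not. With a single neuron there is no rank to compare. Andriushchenko et al. [2023] observe that large SGD steps make activations sparse.

We borrow several ideas:

- Reaching an absorbing set through a run of batches that omit part of the data is the method of Wang and Jacot [2023].
- Phuong and Lampert [2021] use signs of inner products to control activation patterns.
- Our Lemma 3 combines layer balancedness [Du et al., 2018] with the perceptron argument [Novikoff, 1962].
- Proposition 2 is a duality computation of the kind used for whitened data by Ergen and Pilanci [2021].
- The passage through infinite width follows Chizat and Bach [2018] and Mei et al. [2018].

### 1.2 Contributions

All results concern the actual discrete iterates of a bias-free two-layer ReLU network with the logistic loss. Both layers are trained.

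- In Prop. 1 and Thm. 1 we describe the long-run behavior of SGD on pairwise negatively correlated unit inputs, for small $\lambda$ and $\eta$. The description holds for every width, every initialization and every batch size $B<m$.
- In Thm. 2 we use the same small $\lambda$ and $\eta$ on whitened data with balanced labels. From a very wide Gaussian initialization, GD reaches rank one, while SGD reaches rank $m-1$ with a nearly flat spectrum.
- In Thm. 3 we give a fast separation on the same data, for large $m$, specific $\eta$ and $\lambda$, batch sizes $B\le\sqrt m$ and a designed initialization of width $m+2$. The rank reached is of order $B/(\eta\lambda)$.

## 2 Problem Setup

The training set $S=\{(x_i,y_i)\}_{i=1}^m$ has unit inputs $x_i\in\mathbb R^n$ and labels $y_i\in\{\pm1\}$. For $c\in(0,1]$, we call $S$ **$c$-obtuse** if $x_i\cdot x_k\le -c$ for all $i\ne k$. We call $S$ a **balanced simplex** if $m\ge4$ is even, $\sum_iy_i=0$, and

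$$x_i\cdot x_k=-\gamma^2\quad(i\neq k),\qquad \gamma:=(m-1)^{-1/2}.$$

Standard preprocessing produces this geometry. If any $m$ affinely independent points are centered and then whitened on their span, their Gram matrix becomes a multiple of $\mathrm{Id}-\frac1m\mathbf 1\mathbf 1^\top$. After a common rescaling they form a simplex.

On a balanced simplex, $\sum_i x_i=0$, and $\sum_ix_ix_i^\top$ is $\frac m{m-1}$ times a projection of rank $m-1$. The unit vector

$$u:=\frac{2}{m\gamma}\sum_{y_i=1}x_i$$

satisfies $u\cdot x_i=\gamma y_i$ for all $i$.

### 2.1 Architecture and Training

**Network.** Let $f_\theta(x)=\sum_{j=1}^Ha_j\sigma(w_j\cdot x)$, where $\sigma$ is the ReLU. The matrix $W$ has rows $w_j$, and $\mathrm{sv}_k(W)$ is its $k$th largest singular value. The margins are $s_i=y_if_\theta(x_i)$, and the objective is

$$L(\theta)=\frac1m\sum_{i=1}^m\ell(s_i)+\lambda\|\theta\|^2,\qquad \ell(s)=\log(1+e^{-s}).$$

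We write $\alpha(s)=-\ell'(s)=1/(1+e^s)$ and $\alpha_i=\alpha(s_i)$. With $h$ the binary entropy in nats, we have

$$s\,\alpha(s)\le\tfrac13,\qquad \ell(s)+s\,\alpha(s)=h(\alpha(s)). \tag{2}$$

**Optimization.** At step $t$ we draw a uniformly random batch $S_t\subset[m]$ of size $B$, independently of the past. GD is the case $B=m$. The learning rate $\eta$ is constant, $\sigma'(0)=0$, and $\rho:=1-2\eta\lambda$. A neuron $\xi=(a,w)$ with preactivations $z_i=w\cdot x_i$ is updated by

$$a'=\rho a+v\cdot w,\qquad w'=\rho w+av, \tag{3}$$

where

$$v=\sum_{i:\,z_i>0}\kappa_iy_ix_i,\qquad \kappa_i=\frac\eta B\,\alpha_i\,\mathbb 1[i\in S_t].$$

In particular $\|v\|\le\eta$. Our asymptotic results use the condition

$$0<\lambda<\frac1{4m},\qquad 0<\eta\le\frac{c^2\lambda}{50}, \tag{4}$$

with $c=\gamma^2$ for a simplex.

**Types of neurons.** A neuron is *active* on $i$ if $z_i>0$. It is *pure* if $a\ne0$ and it is active only on samples with label $\operatorname{sign}(a)$. A pure neuron is *shared* if it is active on its whole class. It is *private for $i$* if it is active on $i$ alone.

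## 3 Theoretical Results

Section 3.1 describes what SGD noise does on obtuse data. Section 3.2 compares SGD with GD. The proofs are in Appendices A–C.

### 3.1 Specialization and the Effect of SGD Noise

On obtuse data, a step that strengthens a pure neuron on one sample weakens it on all the others. In a full batch, each active sample is present to offset this. In a mini-batch some samples are absent, and a sample that stays absent long enough is lost to the neuron.

**Proposition 1.** *Let $S$ be $c$-obtuse, let $B<m$, and assume Eq. 4. For every width and initialization, almost surely each neuron either tends to zero or becomes private for some sample $i$ and remains so. In the latter case $\xi_t-r_t(y_i,x_i)\to0$ for some scalars $r_t>0$.*

Thus the network becomes a lookup table. The next theorem gives its weights. Define $s^\circ>0$ by $\alpha(s^\circ)=2\lambda m$.

**Theorem 1.** *In the setting of Prop. 1, let $I\subset[m]$ be the random set of samples that have a private neuron at some time. Let $\epsilon\in(0,1]$. Almost surely,*

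$$\Big\|W_t^\top W_t-s^\circ\sum_{i\in I}x_ix_i^\top\Big\|_2\le3\epsilon$$

*for all $t$ outside a set of upper density at most $5m\eta(1+s^\circ)/(\lambda\epsilon^2)$.*

The exceptional density tends to zero with $\eta$. Since $c\le1/(m-1)$, it is also $O(1/(m\epsilon^2))$ for every admissible $\eta$ when, for example, $\lambda=1/(8m)$. If $I=[m]$, then $W_t^\top W_t$ is close to a multiple of the second-moment matrix of the inputs, whatever the labels are.

### 3.2 Implicit Rank Maximization

The objective itself favors a very different solution. On a balanced simplex with $\lambda<1/(4m)$, put $\alpha^*=4\lambda/\gamma<\frac12$, and define $s^*>0$ by $\alpha(s^*)=\alpha^*$.

**Proposition 2.** *Let $S$ be a balanced simplex, $0<\lambda<1/(4m)$ and $H\ge2$. Then $\min L=h(\alpha^*)$. Every global minimizer has $w_j=a_ju$ for all $j$ and $\sum_ja_j^2=2s^*/\gamma$. In particular, its matrix $W$ has rank one.*

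Our main result is that GD finds these minimizers, and that SGD does not stay near them even if each batch omits only one sample.

**Theorem 2.** *Let $S$ be a balanced simplex and assume Eq. 4. Initialize all weights independently from $\mathcal N(0,1/(nH))$. With probability tending to one as $H\to\infty$, the initialization has both of the following properties.*

*(a) The GD iterates are bounded and all their limit points are global minimizers. In particular, $\mathrm{sv}_1(W_t)^2\to2s^*/\gamma$ and $\mathrm{sv}_2(W_t)\to0$.*

*(b) For every $B<m$ and $\epsilon\in(0,1]$, the SGD iterates almost surely satisfy*

$$\Big|\mathrm{sv}_k(W_t)^2-\frac{m\,s^\circ}{m-1}\Big|\le3\epsilon\qquad\text{for all }k\le m-1,$$

*for all $t$ outside a set of upper density at most $5m\eta(1+s^\circ)/(\lambda\epsilon^2)$.*

No larger separation is possible on these data, since weight decay erases the part of $W$ orthogonal to the inputs.

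Theorem 2 gives no useful bound on the waiting time. Its proof also needs a width at least exponential in $m$, so that shared and private neurons occur by chance. A similar requirement is known for gradient flow to reach a regularized global minimum on orthogonal data [Boursier et al., 2026]. The next theorem removes both costs by specifying the initialization. Write

$$\mathrm{err}_k(W)=\min_{\operatorname{rank}(V)\le k}\frac{\|W-V\|_F}{\|W\|_F}.$$

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds. Let $S$ be a balanced simplex with $m\ge25000$. Let $B\le\sqrt m$, $\eta=B/2$, $\lambda=1/(100m)$ and $0<\delta\le\frac12$. Start from the $m+2$ neurons $(1,u)$, $(-1,-u)$ and $\delta(y_i,x_i)$, $i\in[m]$, so that $\mathrm{err}_1(W_0)\le\delta\sqrt m$.*

*(a) For each $t\ge10\frac mB\log\frac1\delta$, with probability at least $0.9$, SGD satisfies $\mathrm{sv}_{m/2}(W_t)\ge1/300$ and $\mathrm{err}_{m/4}(W_t)\ge c_0$.*

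*(b) GD with the same $\eta$ and $\lambda$ converges to a rank-one global minimizer.*

*(c) Fix $\tau>0$, and run SGD with the same $B$ and $\lambda$ but learning rate $\eta'$, for $t=\lfloor\tau/\eta'\rfloor$ steps. Then $\mathrm{err}_1(W_t)\le\delta\sqrt m$ with probability tending to one as $\eta'\to0$.*

These theorems have the following consequences for the predictions drawn from Eq. 1.

**Rank and batch size.** Take $B=1$ and $\delta=1/m$ in Thm. 3. The initial matrix has nearly rank one, and GD makes it exactly rank one in the limit. After $10\log m$ epochs of SGD with the same learning rate, it is likely to be far from every matrix of rank $m/4$. Hence *reducing the batch size can raise the rank by a factor of order $m$.*

**Rank and learning rate.** Parts (a) and (c) compare runs with the same batch size and the same product of learning rate and number of steps. Under this comparison, *increasing the learning rate can raise the rank by a factor of order $m$.*

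**Rank and the upper bounds.** Eq. 1 remains valid, but SGD need not make its right-hand side small. In Thm. 2(b), for $B\le m-2$, the left-hand side in the spectral norm is close to $\|W_t\|_2$ at most times. In Thm. 3, the rank $m/4$ equals $B/(800\eta\lambda)$. So no general bound on the approximate rank in the Frobenius norm can be of smaller order than $B/(\eta\lambda)$, even on problems where GD reaches rank one. This is the order in the bound of Galanti et al. [2022], although we do not claim that their hypothesis on consecutive norms holds here.

## 4 Conclusions

For two-layer ReLU networks on whitened data, in the regimes of Thms. 2 and 3, we found that:

- weight decay without mini-batches yields rank one;
- mini-batch noise permanently removes the neurons that make this solution possible;
- the resulting rank is of the largest order that the data allow.

The one-way jumps of linear networks can therefore run in the opposite direction for ReLU networks. These examples do not contradict the experiments on image data in the source paper. They show that a theorem explaining those experiments needs assumptions on the data, the architecture or the initialization. We leave open deeper networks, and a separation at polynomial width from a Gaussian initialization.

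## A Analyzing SGD on Obtuse Data

Eq. 3 is invariant under changing the signs of all labels and all output weights. When we study a single neuron with $a\ne0$, we may therefore assume $a>0$. We also use the rescaled neuron $\tilde\xi_t=\rho^{-t}\xi_t$, which obeys

$$\tilde a'=\tilde a+\tilde v\cdot\tilde w,\qquad \tilde w'=\tilde w+\tilde a\tilde v,\qquad \tilde v=v/\rho.$$

In this appendix $S$ is $c$-obtuse. The three lemmas hold for every sequence of batches, so they also cover GD.

**Lemma 1.** *Let $\rho>0$. A pure neuron stays pure, keeps its sign, and never gains an active sample. A private neuron stays private.*

*Proof.* Let $a>0$. Then $v$ is a nonnegative combination of active inputs, so $v\cdot w\ge0$ and $a'\ge\rho a>0$. If $k$ is inactive, then $v\cdot x_k\le0$, so $z_k'\le\rho z_k\le0$. If $i$ is the only active sample, then $z_i'\ge\rho z_i>0$. □

**Lemma 2.** *Under Eq. 4, $\|\theta_t\|^2\le\max(\|\theta_0\|^2,2/\lambda)$ for all $t$.*

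*Proof.* By Eq. 2, $\sum_ja_jv_j\cdot w_j=\sum_i\kappa_is_i\le\eta/3$. Squaring Eq. 3 and using $\eta\le\lambda$ gives

$$\|\theta'\|^2\le(\rho^2+\eta^2)\|\theta\|^2+\tfrac43\eta\le(1-\eta\lambda)\|\theta\|^2+2\eta.\qquad\square$$

The next lemma shows that a neuron can resist weight decay only by becoming pure.

**Lemma 3.** *Assume Eq. 4 and put $R=25/c^2$. If a neuron is not pure at time $t$, then $\|\xi_t\|^2\le Re^{-2\eta\lambda t}\|\xi_0\|^2$.*

*Proof.* Let $\nu=\eta/\rho\le2\eta$, $N_s=\|\tilde\xi_s\|^2$ and $E_t=N_0+\nu^2\sum_{s<t}N_s$. In step $s$, the quantity $\|\tilde w\|^2-\tilde a^2$ changes by $\tilde a^2\|\tilde v\|^2-(\tilde v\cdot\tilde w)^2$, whose absolute value is at most $\nu^2N_s$. Hence

$$\big|\,\|\tilde w_s\|^2-\tilde a_s^2\,\big|\le E_t\qquad(s\le t). \tag{5}$$

We claim that $N_t\le RE_t$. If $a_t=0$, this follows from Eq. 5, so assume $a_t>0$. Let $t_0$ be the least time such that $a_s>0$ for all $s\in[t_0,t]$. If $t_0>0$, then $\tilde a_{t_0-1}\le0$, so $\tilde a_{t_0}^2\le\nu^2N_{t_0-1}\le E_t$. Eq. 5 then gives $\|\tilde w_{t_0}\|^2\le2E_t$. This bound also holds if $t_0=0$.

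For $s\in[t_0,t]$, write $\tilde w_s=p_s+q_s$, with $p_{t_0}=0$ and $q_{t_0}=\tilde w_{t_0}$. In each step, add to $p$ the terms of $\tilde a\tilde v$ that come from positive samples, and add to $q$ those that come from negative samples. Then $p_s$ is a nonnegative combination of positive inputs, so $p_s\cdot x_k\le-c\|p_s\|$ for every negative sample $k$. Consequently,

$$q_s\cdot x_k>c\|p_s\|\ge0\qquad\text{for every negative sample $k$ active at time }s. \tag{6}$$

The increment $q_{s+1}-q_s$ is a nonpositive combination of such inputs $x_k$. It therefore has nonpositive inner product with $q_s$. Its norm is at most $\nu\tilde a_s$, so

$$\|q_t\|^2\le2E_t+\nu^2\sum_{s<t}N_s\le3E_t.$$

The neuron is not pure at time $t$, so some negative sample is active, and Eq. 6 gives $\|p_t\|\le\|q_t\|/c$. Thus $\|\tilde w_t\|^2\le12E_t/c^2$. By Eq. 5, $N_t\le2\|\tilde w_t\|^2+E_t\le RE_t$, which proves the claim.

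By Lem. 1, the neuron was not pure at any earlier time either. The claim therefore gives $E_{s+1}\le(1+R\nu^2)E_s$ for $s<t$. Hence

$$\|\xi_t\|^2\le R\rho^{2t}e^{R\nu^2t}\|\xi_0\|^2.$$

Finally, $\rho^2\le e^{-4\eta\lambda}$ and $R\nu^2\le100\eta^2/c^2\le2\eta\lambda$. □

**Proof of Proposition 1.** A neuron that is never pure tends to zero by Lem. 3.

By Lem. 2 the margins are bounded. So there is a deterministic $\kappa>0$ such that $\kappa_i\ge\kappa$ whenever $i$ is in the batch. Put $T=1+\lceil1/(c\kappa^2)\rceil$.

Suppose that at time $t$ a neuron is pure, with $a>0$, and has two active samples $i\ne k$. Order them so that $\tilde z_i\ge\tilde z_k=:\bar z$. Consider the event that each of the next $T$ batches contains $i$ and omits $k$. Its conditional probability is

$$\Big(\frac{B(m-B)}{m(m-1)}\Big)^T\ge m^{-T}.$$

Suppose that on this event both samples remain active through time $t+T$. After the first step $\tilde a\ge\kappa\bar z$, and $\tilde a$ never decreases. Every step lowers $\tilde z_k$ by at least $c\kappa\tilde a$. So at time $t+T$,

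$$\tilde z_k\le\bar z\big(1-(T-1)c\kappa^2\big)\le0,$$

a contradiction.

Thus an active set of size at least two shrinks within $T$ steps with conditional probability at least $m^{-T}$. It never grows, so almost surely it ends with at most one element. If it ends empty, the neuron decays as $\rho^t$.

Otherwise the neuron becomes private for some $i$. Eq. 3 then multiplies the component of $w$ orthogonal to $x_i$ by $\rho$. It multiplies $|a|-z_i$ by $\rho-\kappa_i\in[0,\rho]$. Both quantities tend to zero, which proves the last assertion with $r=(|a|+z_i)/2$. We record that

$$r'=(\rho+\kappa_i)\,r. \tag{7}$$

□

**Proof of Theorem 1.** After a finite random time, every neuron that will ever be private is private. For $i\in I$, let $Q_i>0$ be the sum of $r^2$ over the neurons private for $i$. By Prop. 1 and Lem. 2,

$$Q_i=s_i+o(1)\quad(i\in I),\qquad W_t^\top W_t=\sum_{i\in I}s_i\,x_ix_i^\top+o(1). \tag{8}$$

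Fix $i\in[m]$. Define the bounded processes

$$e_t=\kappa_i-2\eta\lambda,\qquad d_t=|s_i-s^\circ|,\qquad \varphi_t=\min(d_t,d_t^2).$$

Note that $|e_t|\le\eta$ and $d_t\le1+\varphi_t$. On the event $i\in I$, Eq. 7 gives $Q_i'=(1+e_t)^2Q_i$ for large $t$.

The function $V(Q)=Q-s^\circ\log Q$ is bounded below. Since $\log(1+e)\ge e-e^2$ for $|e|\le\frac12$,

$$\begin{aligned}V(Q_i')-V(Q_i)&\le2e_t(Q_i-s^\circ)+e_t^2(Q_i+2s^\circ)\\&\le2e_t(s_i-s^\circ)+\eta^2(3s^\circ+1+\varphi_t)+o(1).\end{aligned} \tag{9}$$

Given the past, $e_t$ has mean $\frac\eta m(\alpha(s_i)-\alpha(s^\circ))$. The function $\log|\alpha'|$ is 1-Lipschitz, and $|\alpha'(s^\circ)|=2\lambda m(1-2\lambda m)\ge\lambda m$. So $|\alpha'|\ge\lambda m/3$ on $[s^\circ-1,s^\circ+1]$. As $\alpha$ is decreasing, the conditional mean of $2e_t(s_i-s^\circ)$ is at most $-\frac23\eta\lambda\varphi_t$.

Now average Eq. 9 over time. The left-hand side telescopes, so its average has nonnegative lower limit. On the right-hand side, apply the strong law for bounded martingale differences. Almost surely on the event $i\in I$,

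$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\varphi_t\le\frac{\eta(3s^\circ+1)}{\frac23\lambda-\eta}\le\frac{5\eta(1+s^\circ)}\lambda.$$

Hence $\max_{i\in I}|s_i-s^\circ|\le\epsilon$ outside a set of times of the stated upper density.

The Gram matrix of the inputs is $\mathrm{Id}-N$, where $N$ is symmetric, entrywise nonnegative, and $N\preceq\mathrm{Id}$. By Perron–Frobenius, $\|N\|_2\le1$. So $\|\sum_ix_ix_i^\top\|_2\le2$, and Eq. 8 completes the proof. □

## B Analyzing GD on the Simplex

In this appendix $S$ is a balanced simplex. If $A$ is a subset of one class, then

$$\Big\|\frac1m\sum_{i\in A}x_i\Big\|=\frac\gamma m\sqrt{|A|(m-|A|)}\le\frac\gamma2, \tag{10}$$

with equality only when $A$ is the whole class.

**Proof of Proposition 2.** Consider a neuron with $a\neq0$, and let $A$ be the set of its active samples with label $\operatorname{sign}(a)$. By Eq. 10,

$$\frac1m\sum_iy_ia\,\sigma(w\cdot x_i)\le\frac{|a|}m\sum_{i\in A}w\cdot x_i\le\frac\gamma2|a|\,\|w\|\le\frac\gamma4\|\xi\|^2.$$

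The two ends are equal exactly when $w=au$. This is also true when $a=0$. Summing over the neurons and multiplying by $\alpha^*=4\lambda/\gamma$ gives

$$L(\theta)\ge\frac1m\sum_i\big(\ell(s_i)+\alpha^*s_i\big). \tag{11}$$

The function $\ell(s)+\alpha^*s$ is strictly convex and coercive. Its minimum is $h(\alpha^*)$, attained at $s^*$. So $L=h(\alpha^*)$ exactly when all $w_j=a_ju$ and all $s_i=s^*$. Given the first condition, the second says that $\gamma\sum a_j^2=s^*$ over the neurons of each sign. Two neurons suffice to achieve this. □

Write $L^*=h(\alpha^*)$, and let $G_t=(\theta_t-\theta_{t+1})/\eta$ be the gradient used by GD. By Eq. 3, $G_t\cdot\theta_t=2\lambda\|\theta_t\|^2-\frac2m\sum_i\alpha_is_i$. Together with Eq. 2, this gives

$$L(\theta_t)=\frac1m\sum_ih(\alpha_i)+\frac12G_t\cdot\theta_t. \tag{12}$$

A GD step that crosses a ReLU kink may increase $L$. The next lemma shows that the total increase is controlled.

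**Lemma 4.** *Assume Eq. 4 and $\|\theta_0\|^2\le2/\lambda$. Then GD satisfies*

$$L(\theta_{t+1})\le L(\theta_t)-\frac\eta2\|G_t\|^2+\frac{2R}\lambda e^{-2\eta\lambda t}.$$

*Consequently $G_t\to0$, and $L(\theta_t)$ converges. For every $T$, its limit is at most $L(\theta_T)+\epsilon_T$, where $\epsilon_T=\frac{2R}\lambda\sum_{t\ge T}e^{-2\eta\lambda t}$.*

*Proof.* Let $D_{ij}=\mathbb 1[w_j\cdot x_i>0]$ be the activation pattern at time $t$. Define the smooth functions $s_i^D(\theta)=y_i\sum_jD_{ij}a_j\,w_j\cdot x_i$, and let $L^D$ be the corresponding objective. Then $L^D(\theta_t)=L(\theta_t)$ and $\nabla L^D(\theta_t)=G_t$.

We have $\|\nabla s_i^D\|\le\|\theta\|$ and $\|\nabla^2s_i^D\|_2\le1$. By Lem. 2, the iterates lie in the ball $\|\theta\|^2\le2/\lambda$. On this ball,

$$\|\nabla^2L^D\|_2\le\frac1{2\lambda}+1+2\lambda\le\frac1\eta.$$

Hence $L^D(\theta_{t+1})\le L(\theta_t)-\frac\eta2\|G_t\|^2$.

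At $\theta_{t+1}$, neuron $j$ contributes

$$y_ia_j'\big(\sigma(w_j'\cdot x_i)-D_{ij}\,w_j'\cdot x_i\big)$$

to $s_i-s_i^D$. The factor in parentheses lies in $[0,\|w_j'\|]$. Suppose the neuron is pure at time $t$. By Lem. 1, either $y_ia_j'>0$ or this factor is zero, so the contribution is nonnegative. For any other neuron, the contribution is at least $-\frac12\|\xi_j'\|^2\ge-\|\xi_j\|^2$.

By Lem. 3, it follows that $s_i\ge s_i^D-\frac{2R}\lambda e^{-2\eta\lambda t}$. The inequality follows because $\ell$ is decreasing and 1-Lipschitz. The remaining claims follow because the errors are summable and $L\ge0$. □

**Lemma 5.** *There is $\delta_0>0$, depending only on $m$ and $\lambda$, with the following property. In the setting of Lem. 4, at any finite width, $\lim_tL(\theta_t)\le L^*+\delta_0$ implies $\lim_tL(\theta_t)=L^*$.*

*Proof.* By Eq. 11, if $L(\theta)$ is close to $L^*$, then every $s_i$ is close to $s^*$. By Eq. 10, we may therefore choose $\delta_0$ so that $L(\theta)\le L^*+\delta_0$ implies that all $s_i>0$ and that

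$$\Big\|\frac1m\sum_{i\in A}\alpha_ix_i\Big\|<2\lambda\qquad\text{for every proper subset $A$ of a class.} \tag{13}$$

Pass to a subsequence along which $\theta_t\to\theta$ and the active sets $A_j$ are constant. Put $g_j=\frac1m\sum_{i\in A_j}\alpha_iy_ix_i$, with $\alpha_i$ evaluated at $\theta$. Since $G_t\to0$,

$$2\lambda a_j=g_j\cdot w_j,\qquad 2\lambda w_j=a_jg_j.$$

So $\|g_j\|=2\lambda$ whenever $a_j\ne0$. By Lem. 3, such a neuron is pure for all large $t$. By Eq. 13, $A_j$ is then the whole class with label $\operatorname{sign}(a_j)$. Hence

$$\frac\gamma m\sum_{i\in A_j}\alpha_i=u\cdot g_j\le2\lambda.$$

All margins are positive, so both signs of $a_j$ occur. Adding the inequalities for the two classes gives $\frac1m\sum_i\alpha_i\le\alpha^*$. The function $h$ is concave, and it is increasing on $[0,\frac12]$. Eq. 12 therefore gives $\lim_tL(\theta_t)\le h(\alpha^*)=L^*$. □

**Proof of Theorem 2.** Write the initial neurons as $\zeta_j/\sqrt H$, where $\zeta_1,\zeta_2,\dots$ are independent copies of $\zeta\sim\mathcal N(0,\mathrm{Id}_{n+1}/n)$. Then $\|\theta_0\|^2\to(n+1)/n<2/\lambda$ almost surely.

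*Part (b).* Every neuron near $(y_i,x_i)$ is private for $i$, and being private is invariant under positive scaling. So with probability tending to one, every sample has a private neuron at time zero. On that event $I=[m]$, and the claim follows from Thm. 1 and Weyl's inequality.

*Part (a), infinite width.* Consider GD on a network with one neuron for each value of $\zeta$, initialized at $\zeta$. Sums over neurons become expectations over $\zeta$, and the parameter norm becomes the $L^2$ norm. Lems. 1–4 and Eq. 12 hold for this network with the same proofs. Denote its objective at time $t$ by $L_t^\infty$.

Let $\pi$ be a permutation of the samples with $y_{\pi(i)}=\omega y_i$ for a fixed sign $\omega$. There is an orthogonal map $O$ with $Ox_i=x_{\pi(i)}$ for all $i$. The map $(a,w)\mapsto(\omega a,Ow)$ preserves the law of $\zeta$. It also commutes with Eq. 3 when all $\alpha_i$ are equal. These permutations act transitively on the samples. By induction on $t$, all $\alpha_i$ at time $t$ therefore have a common value $\bar\alpha_t$.

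The shared neurons with $a>0$ have positive probability, since they include a neighborhood of $(1,u)$. For such a neuron, $v=\frac12\eta\gamma\bar\alpha_tu$. So it stays shared, and the positive quantity $a+u\cdot w$ is multiplied by

$$\rho+\tfrac12\eta\gamma\bar\alpha_t=1+\tfrac12\eta\gamma(\bar\alpha_t-\alpha^*).$$

The norm is bounded by Lem. 2, which forces $\liminf_t\bar\alpha_t\le\alpha^*$. By Lem. 4 and Eq. 12, $\lim_tL_t^\infty\le L^*$. Fix $T$ with

$$L_T^\infty+\epsilon_T<L^*+\delta_0. \tag{14}$$

*Part (a), finite width.* We show that $L(\theta_T)\to L_T^\infty$ almost surely as $H\to\infty$.

For an array $\mathbf A\in[0,1]^{m\times T}$ and $t\le T$, let $\Phi_t^{\mathbf A}(\zeta)$ be the result of $t$ full-batch updates of the neuron $\zeta$, with the coefficients $\alpha_i$ read from the first $t$ columns of $\mathbf A$. This map is positively homogeneous in $\zeta$, and $\|\Phi_t^{\mathbf A}(\zeta)\|\le2^t\|\zeta\|$. Let $\mathbf A^H$ and $\mathbf A^\infty$ be the arrays generated by the finite and infinite networks.

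For fixed coefficients, each update consists of finitely many linear pieces. These are invertible because $\|v\|<\rho$, so preimages of null sets are null. Thus, for almost every $\zeta$, no preactivation vanishes along $\Phi_t^{\mathbf A^\infty}(\zeta)$, $t\le T$. For such $\zeta$, the map $\mathbf A\mapsto\Phi_t^{\mathbf A}(\zeta)$ is continuous at $\mathbf A^\infty$.

Let $\psi(\xi)$ be either $\|\xi\|^2$ or $a\,\sigma(w\cdot x_i)$. By dominated convergence,

$$\lim_{\varepsilon\to0}\ \mathbb E\sup_{\|\mathbf A-\mathbf A^\infty\|\le \varepsilon}\big|\psi(\Phi_t^{\mathbf A}(\zeta))-\psi(\Phi_t^{\mathbf A^\infty}(\zeta))\big|=0. \tag{15}$$

At time $t$, the finite network satisfies $\sum_j\psi(\xi_j)=\frac1H\sum_j\psi(\Phi_t^{\mathbf A^H}(\zeta_j))$. Suppose the first $t$ columns of $\mathbf A^H$ converge almost surely to those of $\mathbf A^\infty$. Apply the strong law both to $\psi(\Phi_t^{\mathbf A^\infty}(\zeta_j))$ and to the suprema in Eq. 15. It follows that this average converges to $\mathbb E\,\psi(\Phi_t^{\mathbf A^\infty}(\zeta))$. So the norm and the margins at time $t$ converge, and hence so does the next column. Induction on $t$ gives $L(\theta_T)\to L_T^\infty$.

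By Eq. 14 and Lems. 4 and 5, with probability tending to one we have $L(\theta_t)\to L^*$ as $t\to\infty$. The iterates are bounded by Lem. 2, and Prop. 2 describes their limit points. □

## C Analyzing the Large Learning Rate

**Proof of Theorem 3.** All neurons are pure at time zero, and they remain pure by Lem. 1. Hence every neuron contributes a nonnegative amount to every margin, and $\alpha_i\le\frac12$. The $m$ initially private neurons keep the exact form $r_i(y_i,x_i)$, with $r_i'=(\rho+\kappa_i)r_i$.

*Part (a).* Put $p=B/m$. Then $\rho=1-p/100$ and $\kappa_i=\frac12\alpha_i\mathbb 1[i\in S_t]\le\frac14$.

**Step 1: each initially shared neuron is trained on at most $19\sqrt m$ samples.** By symmetry, consider the neuron that starts at $(1,u)$. For an active sample $i$, Eq. 3 gives $a'-z_i'\ge(\rho-\kappa_i)(a-z_i)$. Hence $z_i\le a$ for all $i$ at all times.

Say that $i$ *hits* the neuron at step $t$ if $i\in S_t$ and $z_i>0$. Let $U_t$ be the set of samples that hit it before step $t$. Then

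$$\tilde w_t=u+\sum_{i\in U_t}\beta_ix_i,\qquad\beta_i\ge0.$$

Put $M_t=\sum_i\beta_i$. A hit by $i$ adds $\kappa_i\tilde a/\rho$ to $M$ and adds $\kappa_i\tilde z_i/\rho$ to $\tilde a$. Since $z_i\le a$, we get $1\le\tilde a_t\le1+M_t$.

A positive sample $i\notin U_t$ has $\tilde z_i=\gamma-\gamma^2M_t$. A first hit by $i$ at step $t$ therefore requires $M_t<1/\gamma$. In that case $z_i\le\gamma$ and $az_i\le1+\gamma$. Moreover, $i$ has been active throughout, so it has never been in a batch, and $r_i\le\delta$. Thus $s_i\le2$ and $\alpha_i\ge\frac19$.

So every first hit adds at least $\frac1{18}$ to $M$. Just before the last step with a first hit we have $|U_t|<18/\gamma$. Therefore, for all $t$,

$$|U_t|\le18\sqrt m+B\le19\sqrt m. \tag{16}$$

**Step 2: $\mathbb E\|W_t\|_F^2=O(m)$, uniformly in $t$.** For the same neuron, let $i$ maximize $\beta_i$. Since $\gamma^2|U_t|\le\frac12$, we have $\tilde a\ge\tilde z_i\ge\beta_i/2$. Obtuseness gives $\|\sum_k\beta_kx_k\|^2\le\sum_k\beta_k^2$. Hence

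$$\|w_t\|\le1+2|U_t|^{1/2}a_t. \tag{17}$$

At a hit, $s_i\ge az_i\ge z_i^2$. By Eq. 2, $a\kappa_iz_i\le\frac16$ and $(\kappa_iz_i)^2\le\frac1{24}$.

Suppose step $t$ has $k_t$ first hits and $n_t$ repeated hits. Let $d_t$ be the sum of $\kappa_iz_i$ over the first hits. Squaring $a'=\rho a+\sum_{\text{hits}}\kappa_iz_i$ gives

$$a_{t+1}^2\le\rho a_t^2+\frac{k_t+n_t}3+2d_t^2+\frac{n_t^2}{12}\le\rho a_t^2+k_t+2d_t^2+n_t^2.$$

By Eq. 16, $\sum_tk_t\le19\sqrt m$ and $\sum_td_t\le19\sqrt m\,\gamma/4\le5$. Also $n_t\le|S_t\cap U_t|$ and $p|U_t|\le19$, so

$$\mathbb E[n_t^2\mid\text{past}]\le p|U_t|+(p|U_t|)^2\le380\,p\sqrt m.$$

Since $1-\rho=p/100$, we obtain $\mathbb Ea_t^2=O(\sqrt m)$. Eq. 17 then gives $\mathbb E\|w_t\|^2=O(m)$.

For an initially private neuron, $s_i\ge r_i^2$. By Eq. 2, $(r_i')^2\le\rho r_i^2+\frac12\mathbb 1[i\in S_t]$, so $\mathbb Er_i^2\le51$. Altogether, $\mathbb E\|W_t\|_F^2\le Cm$ for an absolute constant $C$.

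**Step 3: most private neurons become large.** For every $i$, define an auxiliary process that starts at $\delta$ and obeys

$$\hat r_i'=\Big(\rho+\tfrac12\alpha(\hat r_i^2)\,\mathbb 1[i\in S_t]\Big)\hat r_i.$$

If $i$ never hits either of the initially shared neurons, then $r_i=\hat r_i$ at all times. By Eq. 16, this covers all but $38\sqrt m\le m/4$ samples.

If $\hat r_i\le1$, then $\alpha(\hat r_i^2)\ge\frac14$, and

$$\mathbb E\Big[\frac1{\hat r_i'}\,\Big|\,\text{past}\Big]\le\frac{1-p/9}{\rho\,\hat r_i}\le\frac{1-p/10}{\hat r_i}.$$

If $\hat r_i>1$, then

$$\frac1{\hat r_i'}\le\frac1{\rho\,\hat r_i}\le\frac{1-p/10}{\hat r_i}+\frac p8.$$

Hence, at any time $t\ge\frac{10}p\log\frac1\delta$,

$$\mathbb E\frac1{\hat r_i}\le\frac{e^{-pt/10}}\delta+\frac54\le\frac94.$$

Apply Markov's inequality twice. First, $\Pr[\hat r_i<1/200]\le9/800$ for each $i$. Second, with probability at least $0.95$, at most $m/4$ samples have $\hat r_i<1/200$.

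On this event, choose $m/2$ samples with $r_i\ge1/200$. The Gram matrix of their inputs has least eigenvalue $\frac{m/2}{m-1}\ge\frac12$. The corresponding rows of $W_t$ show that

$$\mathrm{sv}_{m/2}(W_t)\ge\frac1{200\sqrt2}\ge\frac1{300}.$$

By Step 2, $\|W_t\|_F^2\le20Cm$ with probability at least $0.95$. When both events hold, the Eckart–Young theorem gives

$$\mathrm{err}_{m/4}(W_t)\ge\frac{\sqrt{m/4}}{300\sqrt{20Cm}}=:c_0.$$

*Part (b).* Under GD, the neurons keep the form $\pm b(1,u)$ and $r(y_i,x_i)$. All margins equal $s=\gamma b^2+r^2$, and

$$b'=\Big(\rho+\frac{\eta\gamma}2\alpha(s)\Big)b,\qquad r'=\Big(\rho+\frac\eta m\alpha(s)\Big)r. \tag{18}$$

Here $\eta\gamma\le1$ and $1/m<\gamma/2$. Both factors are at most $\frac54$, and both are at most $1$ when $s\ge s^*$. So $s$ is bounded, and $\alpha(s)$ is bounded away from zero. It follows that $r/b\to0$ geometrically, and hence $r\to0$.

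Put $P=\gamma b^2$. Once $r^2<s^*/2$, the sequence $P_t$ increases whenever $P_t<s^*/2$. It also always satisfies $P_{t+1}\ge\rho^2P_t$. So it stays in a compact subset of $(0,\infty)$, and

$$P_{t+1}=F(P_t)+o(1),\qquad F(P)=P\Big(\rho+\frac{\eta\gamma}2\alpha(P)\Big)^2.$$

The map $F$ is increasing, because $\eta\gamma P|\alpha'(P)|\le\frac13<\rho$. Also, $F(P)-P$ has the sign of $s^*-P$. Therefore the iterates $F^N$ converge to $s^*$ uniformly on compact subsets of $(0,\infty)$. For each fixed $N$ we have $P_{t+N}-F^N(P_t)\to0$, so $P_t\to s^*$. The limit is the two-neuron global minimizer from the proof of Prop. 2.

*Part (c).* The gradient flow from $\theta_0$ has the same symmetric form as in Eq. 18, with

$$\dot b=\Big(\frac\gamma2\alpha(s)-2\lambda\Big)b,\qquad\dot r=\Big(\frac1m\alpha(s)-2\lambda\Big)r.$$

Along it, $b,r>0$ and $r/b\le\delta$. Hence

$$\mathrm{err}_1(W)\le\frac{\sqrt m\,r}{\sqrt2\,b}\le\delta\sqrt{m/2}.$$

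No preactivation vanishes on $[0,\tau]$, so all batch losses are smooth on a compact neighborhood of this trajectory. Until SGD leaves the neighborhood, it is the Euler scheme for the flow plus a martingale of total variance $O(\eta'\tau)$. By Doob's and Grönwall's inequalities, SGD converges to the flow uniformly on $[0,\tau]$, in probability, as $\eta'\to0$. The claim follows from the continuity of $\mathrm{err}_1$ at nonzero matrices. □
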